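# The Exact Control Condition for a Viscosity Extragradient Method with Vanishing Steps of Bounded Variation

Claude

*Autonomous unpublished manuscript*

We study the viscosity extragradient method, with step sizes tending to zero, for a common solution of an equilibrium problem, a monotone Lipschitz variational inequality, and the fixed point problem for a sequence of nonexpansive mappings with summable increments. The control conditions under which its convergence has been asserted are not sufficient. For steps of bounded variation, we find the additional condition that is necessary and sufficient for strong convergence on all such problems in Hilbert spaces: the viscosity weights must be negligible against the squared steps on unions of long intervals. In finite dimensions, the exact condition involves only single intervals, and bounded variation is not needed. This weaker condition does not suffice in $\ell^2$, even for one linear nonexpansive mapping. We obtain the same characterizations for a resolvent iteration with a vanishing parameter and averaged mappings.

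## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For $\phi:C\times C\to\mathbb R$, $A:C\to H$ and $S:C\to C$, put

$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$

and let $F(S)$ be the fixed point set of $S$.

Korpelevič's extragradient method [1] was adapted to the search for a point of $F(S)\cap\mathrm{VI}(A,C)$ by Nadezhkina and Takahashi [2]. Strongly convergent versions were studied by Zeng and Yao [3] and Maingé [4]. Yao et al. [5] let the steps tend to zero, so that the Lipschitz constant of $A$ need not be known. Wangkeeree [8] combined their method with those of [6, 7] in the scheme

$$\begin{aligned}
&u_n\in C,\qquad \phi(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
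&y_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\
&x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nt_n .
\end{aligned}\tag{1.1}$$

Here $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,1)$ and $r_n>0$ satisfy

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $\lambda_n\to0$;
- (C5) $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$.

We call the data *admissible* if they meet the following hypotheses of [8]. The point $x_1$ lies in $C$, the mapping $f:C\to C$ is a contraction with constant $\kappa<1$, $\phi$ satisfies (A1)–(A4) of Section 2, and $A$ is monotone and $L$-Lipschitz. The mappings $S_n:C\to C$ are nonexpansive, and

$$\sum_n\sup_{z\in D}\|S_{n+1}z-S_nz\|<\infty\ \text{ for bounded }D\subset C,\qquad F(S)=\bigcap_nF(S_n),\tag{1.2}$$

where $S=\lim S_n$. Finally, $\Omega=F(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)$ is nonempty. We write $q$ for the unique solution of $q=P_\Omega f(q)$.

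Theorem 3.1 of [8] asserts that (C1)–(C5) imply $x_n\to q$. In passing from (3.52) to (3.53), its proof needs $(t_n-u_n)/\lambda_n\to0$, while only $t_n-u_n\to0$ has been established. As we shall see, the assertion already fails in the plane, and so does its special case [8, Corollary 3.3]. We therefore ask for which parameters it is true.

The closest earlier result is due to Sulaver [9], who considers one strongly quasi-nonexpansive mapping and an equilibrium resolvent whose parameter $\lambda_n$ may vanish. She proves convergence when $\alpha_n/\lambda_n^2\to0$ and, more generally, when

$$\sum_{\{n:\ \alpha_n\ge\varepsilon\lambda_n^2\}}\alpha_n<\infty\quad\text{for every }\varepsilon>0.\tag{1.3}$$

A planar example in [9] shows that the exponent 2 is sharp. However, (1.3) is not necessary for nonexpansive problems, and we show that no collection of finite-dimensional examples can detect the exact condition.

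To state that condition, write, for $E\subset\mathbb N$,

$$\alpha(E)=\sum_{n\in E}\alpha_n,\qquad\lambda(E)=\sum_{n\in E}\lambda_n,\qquad\lambda^2(E)=\sum_{n\in E}\lambda_n^2,$$

and likewise for other sequences. An *interval* is a set of consecutive positive integers. The *window* $W_n$ is the longest interval that starts at $n$ and has $\alpha(W_n)\le1$. For $R\ge1$, a set is *$R$-thick* if it is a union of intervals $I$, each of which is infinite or has $\lambda(I)\ge R$. Put

$$\theta(R)=\limsup_{n\to\infty}\ \sup\{\alpha(E\cap W_n):E\text{ is }R\text{-thick},\ \lambda^2(E)\le1\}.$$

This function is nonincreasing. Our two conditions are

- (C6) $\displaystyle\lim_{R\to\infty}\theta(R)=0$;
- (C7) $\displaystyle\lim_{N\to\infty}\sup\{\alpha(I):I\subset[N,\infty)\text{ is an interval},\ \lambda^2(I)\le1\}=0$.

Assume (C1)–(C5). If $\sum|\lambda_{n+1}-\lambda_n|<\infty$, as is the case for nonincreasing steps, then (1.1) converges to $q$ for all admissible data exactly when (C6) holds (Theorem 3.1). Without any assumption on the variation, it converges to $q$ for all finite-dimensional admissible data exactly when (C7) holds (Theorem 3.2). The two answers differ (Theorem 3.3). Section 4 treats resolvents.

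Our starting point is the usual descent inequality, as in [4, 9]. The new part of the sufficiency proof shows that an orbit which moves quickly must, with controlled exceptions, have been dissipating energy for a long time beforehand. This is where the summability in (1.2) is used. The necessity proof steers the error into nearly fixed directions and brings it back when the viscosity term acts. It borrows two ideas from physics: the Zeno effect [10] and population transfer in a three-level system [11]. Slow motion through infinitely many directions also underlies Hundal's example [12].

## 2. Preliminaries

We assume that

- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous,

for all $x,y,z\in C$. Then $u_n=T_{r_n}x_n$, where $T_r$ is the resolvent of a maximal monotone operator with domain in $C$ and zero set $\mathrm{EP}(\phi)$; see [15].

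If $N_C$ is the normal cone operator, then $B=A+N_C$ is maximal monotone and $B^{-1}0=\mathrm{VI}(A,C)$; see [14]. Its resolvent $J_\lambda=(I+\lambda B)^{-1}$ satisfies $J_\lambda u=P_C(u-\lambda AJ_\lambda u)$.

**Lemma 2.1** (see [13]). *The resolvents $J_\lambda$ of any maximal monotone operator $B$ are nonexpansive and have the following properties.*

(i) $\|J_\lambda x-p\|^2\le\|x-p\|^2-\|x-J_\lambda x\|^2$ *for* $p\in B^{-1}0$.

(ii) $\|J_\lambda x-J_\mu x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|$.

(iii) *If $z_i\rightharpoonup z$, $z_i-J_{\mu_i}z_i\to0$ and $(z_i-J_{\mu_i}z_i)/\mu_i\to0$, then $0\in Bz$.*

*Also, if $S:C\to C$ is nonexpansive, $z_i\rightharpoonup z$ and $z_i-Sz_i\to0$, then $z\in F(S)$.*

**Lemma 2.2.** *If $\lambda_nL\le1/2$ and $p\in\mathrm{VI}(A,C)$, then, with $\zeta_n=\lambda_n^2L^2$,*

$$\|t_n-J_{\lambda_n}u_n\|\le\zeta_n\|u_n-J_{\lambda_n}u_n\|,\tag{2.1}$$

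$$\|t_n-p\|^2\le\|u_n-p\|^2-\tfrac18\|u_n-J_{\lambda_n}u_n\|^2.\tag{2.2}$$

*Proof.* Let $z=J_{\lambda_n}u_n$. Since $P_C$ is nonexpansive, $\|y_n-z\|\le\lambda_nL\|u_n-z\|$ and $\|t_n-z\|\le\lambda_nL\|y_n-z\|$. This proves (2.1) and gives $\|u_n-y_n\|\ge\frac12\|u_n-z\|$. Now use Korpelevič's inequality $\|t_n-p\|^2\le\|u_n-p\|^2-(1-\lambda_nL)\|u_n-y_n\|^2$; see [1] or [8, (3.8)]. □

The next lemma is a variant of the one used by Xu [16].

**Lemma 2.3.** *Assume (C2). Let $a_n\ge0$ and $b_n$ be bounded, let $c\in(0,1]$, and suppose that $a_{n+1}\le(1-c\alpha_n)a_n+\alpha_nb_n$ for large $n$. If $\alpha(\{k\in W_n:b_k>\eta\})\to0$ for every $\eta>0$, then $a_n\to0$.*

*Proof.* Given $m$, let $n$ be the least index with $\alpha([n,m])\le1$. As $m\to\infty$, we have $n\to\infty$ and $\alpha([n,m])\to1$. Iteration gives

$$a_{m+1}\le e^{-c\alpha([n,m])}a_n+\eta+\sup_k|b_k|\;\alpha(\{k\in W_n:b_k>\eta\}).$$

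Hence $\limsup a_n\le e^{-c}\limsup a_n+\eta$ for every $\eta>0$. □

Suppose that $\sum\lambda_n=\infty$. We use two subdivisions. First, $\mathbb N$ can be divided into consecutive intervals $I_1,I_2,\dots$ with $1\le\lambda(I_j)<2$, called *blocks*. We put $I_{i,j}=I_i\cup\dots\cup I_j$. Second, an $R$-thick set can be divided into disjoint intervals $\Delta$ with $R\le\lambda(\Delta)\le2R+1$, called *pieces*. To do so, cut each maximal interval from the left and join any remainder to the last piece.

**Lemma 2.4.** *Assume (C2), (C4) and (C6). Then $\sum\lambda_n^2=\infty$ and $\alpha(I_j)\to0$. Moreover, if the sets $E_n$ are $R$-thick and $\limsup\lambda^2(E_n)\le K$, then*

$$\limsup_{n\to\infty}\alpha(E_n\cap W_n)\le(2K+2)\,\theta(R).\tag{2.3}$$

*Proof.* If $\sum\lambda_n^2<\infty$, a set $E=[N,\infty)$ shows that $\theta\equiv1$. Thus $\sum\lambda_n^2=\infty$, and the blocks exist.

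Suppose that $\alpha(I_j)\ge c$ infinitely often, where $0<c\le1/2$. For an integer $R$, we have $\lambda^2(I_{j,j+R})\to0$. Taking $E=I_{j,j+R}$ and $n=\min I_j$ gives $\theta(R)\ge c$, contrary to (C6).

Finally, the pieces of $E_n$ that meet $W_n$ move to infinity with $n$. For large $n$, each therefore has $\lambda^2(\Delta)\le1/2$. They can be grouped into at most $2\lambda^2(E_n)+1$ sets $E$, each $R$-thick with $\lambda^2(E)\le1$. This proves (2.3). □

## 3. Main results

**Theorem 3.1.** *Assume (C1)–(C5) and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. The following are equivalent.*

(a) *For all admissible data, the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ in (1.1) converge strongly to $q$.*

(b) *Condition (C6) holds.*

*If (C6) fails, there is a counterexample in which $C=H$ is separable, $\phi=0$, $f$ is constant, $A$ is linear and skew of rank two, and the $S_n$ are linear and firmly nonexpansive.*

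*Proof.* Steps 1–4 prove sufficiency, and Steps 5–7 prove necessity. Steps 1, 2, 5 and 6 use only (C1)–(C5). Estimates are understood to hold for all sufficiently large indices.

*Step 1 (the descent inequality).* Put $g_n=\gamma_n/(1-\alpha_n)$. There is $g>0$ such that $g\le g_n\le1-g$. We have

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)v_n,\qquad v_n=(1-g_n)x_n+g_nS_nt_n.$$

Define

$$d_n=\|x_n-u_n\|+\|u_n-J_{\lambda_n}u_n\|+\|x_n-S_nt_n\|.$$

For $p\in\Omega$,

$$\|v_n-p\|^2\le(1-g_n)\|x_n-p\|^2+g_n\|t_n-p\|^2-g_n(1-g_n)\|x_n-S_nt_n\|^2.$$

By (2.2) and Lemma 2.1(i), there is $c_0>0$ such that

$$\|v_n-p\|^2\le\|x_n-p\|^2-c_0d_n^2.\tag{3.1}$$

Consequently,

$$\|x_{n+1}-q\|\le(1-(1-\kappa)\alpha_n)\|x_n-q\|+\alpha_n\|f(q)-q\|.$$

So $\{x_n\}$ is bounded, as are $\{u_n\}$, $\{t_n\}$, $\{v_n\}$, $\{f(x_n)\}$ and $\{d_n\}$.

Let $a_n=\|x_n-q\|^2$ and $b_n=2\langle f(q)-q,x_{n+1}-q\rangle$. Apply $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ with $v+w=x_{n+1}-q$ and $w=\alpha_n(f(q)-q)$. Convexity and (3.1) give

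$$a_{n+1}\le(1-(1-\kappa^2)\alpha_n)a_n+\alpha_nb_n-\tfrac12c_0d_n^2.\tag{3.2}$$

By summation, there is a constant $M$ such that

$$d^2(I)\le M\quad\text{for every sufficiently late interval }I\text{ with }\alpha(I)\le2.\tag{3.3}$$

We enlarge $M$ so that $M\ge1$, $d_n/r_n\le M$ and $\|x_{n+1}-v_n\|\le M\alpha_n$.

*Step 2 (indices at which $d_n$ is small).* Suppose that $n_i\to\infty$ and $d_{n_i}/\lambda_{n_i}\to0$. By (2.1),

$$\|x_n-S_nx_n\|\le\|x_n-S_nt_n\|+\|t_n-x_n\|\le2d_n.\tag{3.4}$$

Also, $S_n\to S$ uniformly on bounded sets. Lemma 2.1, applied to $S$, $T_r$ and $J_\lambda$, shows that all weak cluster points of $\{x_{n_i}\}$ lie in $\Omega$. Since $x_{n_i+1}-x_{n_i}\to0$ and $q=P_\Omega f(q)$, we get $\limsup b_{n_i}\le0$.

It follows that for every $\eta>0$ there is $\delta>0$ such that, for large $n$,

$$b_n>\eta\quad\Longrightarrow\quad d_n\ge\delta\lambda_n.\tag{3.5}$$

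*Step 3 (fast motion is preceded by dissipation).* Assume (C6), and let $o_j$ be the diameter of $\{x_n,x_{n+1}:n\in I_j\}$. For $\sigma>0$ and an integer $R\ge1$, let $E_n(\sigma,R)$ be the union of those intervals $I_{j-R,j}$ that meet $W_n$ and have $o_j\ge\sigma$. This set is $R$-thick. We claim that

$$\limsup_{n\to\infty}\lambda^2(E_n(\sigma,R))\le K(\sigma):=3M(64\sigma^{-2}+2).\tag{3.6}$$

The essential point is that the bound does not depend on $R$.

Put $\ell_i=\max_{n\in I_i}\lambda_n$ and

$$\nu_n=|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|+\sup_k\|S_{n+1}t_k-S_nt_k\|.$$

Then $\sum\nu_n<\infty$. Choose $0<\varepsilon\le1/(R+1)$ such that

$$4M(R+1)\varepsilon+6\sqrt{(R+1)\varepsilon}\le\sigma/8.$$

Call $i$ *regular* if

$$\nu(I_{i,i+R})\le\varepsilon\ell_i\qquad\text{and}\qquad d^2(I_{i,i+R})\le\ell_i/\varepsilon.$$

Let $i$ be large and regular. On $I_{i,i+R}$ we have $\lambda_n\ge\ell_i/2$, so each of these blocks has at most $4/\ell_i$ elements. Put $\rho=(d^2(I_i)/\lambda^2(I_i))^{1/2}$ and choose $m\in I_i$ with $d_m\le\rho\lambda_m$. Freeze the operators at time $m$ by setting

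$$U=S_mJ_{\lambda_m}T_{r_m},\qquad z_m=x_m,\qquad z_{n+1}=(1-g_n)z_n+g_nUz_n\quad(n\ge m).$$

Since $U$ is nonexpansive,

$$\|z_{n+1}-Uz_{n+1}\|\le\|z_{n+1}-Uz_n\|+\|z_n-z_{n+1}\|=\|z_n-Uz_n\|.$$

Moreover, (2.1) gives $\|x_m-Ux_m\|\le d_m\le\rho\ell_i$. Thus $z_n$ travels a distance of at most $4\rho$ during each of $I_{i+1},\dots,I_{i+R}$.

For $n\in I_{i,i+R}$ with $n\ge m$, Lemma 2.1(ii) yields

$$\begin{aligned}
\|S_nt_n-Ux_n\|&\le\|S_nt_n-S_mt_n\|+\|t_n-J_{\lambda_m}u_n\|+\|T_{r_n}x_n-T_{r_m}x_n\|\\
&\le M\nu(I_{i,i+R})+(\zeta_n+|1-\lambda_m/\lambda_n|)d_n\\
&\le M\varepsilon\ell_i+3\varepsilon d_n.
\end{aligned}$$

We also have

$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+\|S_nt_n-Ux_n\|+M\alpha_n.$$

Sum over at most $4(R+1)/\ell_i$ indices and use the Cauchy–Schwarz inequality. Since $\alpha(I_{i,i+R})\to0$ by Lemma 2.4, we obtain

$$\|x_{n+1}-z_{n+1}\|\le4M(R+1)\varepsilon+6\sqrt{(R+1)\varepsilon}+M\alpha(I_{i,i+R})\le\sigma/4.$$

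Hence $o_j\le4\rho+\sigma/2$ for $i<j\le i+R$. If one of these $o_j$ is at least $\sigma$, then $\rho\ge\sigma/8$, that is,

$$\lambda^2(I_i)\le64\sigma^{-2}d^2(I_i).\tag{3.7}$$

Let $W_n^+$ consist of the blocks that meet $W_n$, together with $2R$ further blocks on each side. For large $n$ we have $\alpha(W_n^+)\le2$, and so $d^2(W_n^+)\le M$. Also, $\nu(W_n^+)\to0$.

Consider all $i$ with $j-R\le i<j$ for some $j$ used in $E_n(\sigma,R)$. By (3.7), the regular ones contribute at most $64M\sigma^{-2}$ to $\sum\lambda^2(I_i)$. The irregular ones contribute at most

$$2\sum_{i\text{ irregular}}\ell_i\le2(R+1)\bigl(\varepsilon^{-1}\nu(W_n^+)+\varepsilon M\bigr)\le2M+o(1).$$

For the terminal blocks $I_j$, note that $\min_{k\in I_{j-1}}\lambda_k\le\lambda^2(I_{j-1})$. Hence

$$\lambda^2(I_j)\le2\ell_j\le2\lambda^2(I_{j-1})+2\nu(I_{j-1,j}).$$

Adding these estimates proves (3.6).

*Step 4 ($x_n\to q$).* Fix $\eta>0$ and take $\delta$ from (3.5). Fix integers $R'\ge R\ge1$, and choose $\sigma>0$, independently of $R'$, with $2\|f(q)-q\|R\sigma\le\eta$.

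Let $k\in W_n$ satisfy $b_k>2\eta$, and let $k\in I_j$. If one of $o_j,\dots,o_{j+R-1}$ is at least $\sigma$, then $k\in E_n(\sigma,R')$. Otherwise, $b_m>\eta$ for every $m\in I_{j,j+R-1}$. The union $E_n'$ of the intervals arising in this second case is $R$-thick. By (3.3) and (3.5), $\lambda^2(E_n')\le M\delta^{-2}$ for large $n$. Thus (2.3) and (3.6) give

$$\limsup_{n\to\infty}\alpha(\{k\in W_n:b_k>2\eta\})\le(2M\delta^{-2}+2)\theta(R)+(2K(\sigma)+2)\theta(R').$$

Let $R'\to\infty$ and then $R\to\infty$. The left side must be zero, so Lemma 2.3 and (3.2) give $x_n\to q$. Finally, $\|u_n-q\|\le\|x_n-q\|$ and $\|y_n-q\|\le(1+L)\|u_n-q\|$.

*Step 5 (a test for linear data).* From now on, $C=H$, $\phi=0$ and $f\equiv e_0$, where $e_0$ is a unit vector. We take

$$Ax=\langle x,e_0\rangle w-\langle x,w\rangle e_0,\qquad w\perp e_0,\quad0<\|w\|\le1.$$

The $S_n$ will be linear and nonexpansive, satisfying (1.2) with $F(S)=\mathbb Re_0$. Since $Ae_0\ne0$, we have $\Omega=\{0\}$ and $q=0$. Moreover, $t_n=G_nx_n$, where $G_n=I-\lambda_nA+\lambda_n^2A^2$. We use only the estimate

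$$\|G_n^*p-p-\lambda_nAp\|\le\lambda_n^2\|Ap\|.\tag{3.8}$$

Let $X_k$ be finite intervals with $\min X_k\to\infty$ and $\alpha(X_k)\le1$. For each $k$, suppose that unit vectors $p_n$ and vectors $c_n,\xi_n$ satisfy

$$p_n=(1-g_n)p_{n+1}+g_nG_n^*S_n^*p_{n+1}+(I-S_n^*)c_n+\xi_n\quad(n\in X_k),\tag{3.9}$$

and that $\sum_{n\in X_k}(\|c_n\|^2+\|\xi_n\|)$ is bounded in $k$. Put $\chi_n=\langle e_0,p_{n+1}\rangle$. We claim that

$$x_n\to0\quad\Longrightarrow\quad\sum_{n\in X_k}\alpha_n\chi_n\to0.\tag{3.10}$$

Indeed, (3.9) gives

$$\alpha_n\chi_n=\langle x_{n+1},p_{n+1}\rangle-\langle x_n,p_n\rangle+\alpha_n\langle v_n,p_{n+1}\rangle+\langle x_n-S_nx_n,c_n\rangle+\langle x_n,\xi_n\rangle.$$

If $x_n\to0$, then $v_n,a_n,b_n\to0$, and (3.2) gives $d^2(X_k)\to0$. Summing the identity and using (3.4) and the Cauchy–Schwarz inequality proves (3.10).

We record a way to satisfy (3.9). Let $H=\mathbb Re_0\oplus\bigoplus_jH_j$ orthogonally, with every summand invariant under $S_n$, and write $w=\sum w_j$ with $w_j\in H_j$. Define $A_k$ as $A$, with $w_k$ in place of $w$. Let $Y$ be a skew operator on $H_k$, put $Ye_0=0$, and suppose that $\|Y\|,\|w_k\|\le\omega\le1$. On $\mathbb Re_0\oplus H_k$, set $Z=Y-A_k$. Suppose that, on this subspace,

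$$S_n=(I-\lambda_nY)^{-1},\qquad p_{n+1}=e^{g_n\lambda_nZ}p_n.$$

The vector $p'=S_n^*p_{n+1}$ satisfies

$$p'=p_{n+1}-\lambda_nYp_{n+1}+O(\lambda_n^2\omega^2),\qquad Ap'=A_kp'+\chi_n(w-w_k).$$

Using (3.8) and expanding the exponential, we obtain

$$p_n-(1-g_n)p_{n+1}-g_nG_n^*S_n^*p_{n+1}=-g_n\lambda_n\chi_n(w-w_k)+O\bigl(\lambda_n^2(\omega+|\chi_n|)\bigr),\tag{3.11}$$

with an absolute constant.

*Step 6 (failure in the plane when (C7) fails).* We use the operators of [9, Example 5.2]. Let $H=\mathbb R^2$, let $\|w\|=1$, and let every $S_n$ be the projection onto $\mathbb Re_0$.

If (C7) fails, there are intervals $X_k$ moving to infinity with $\lambda^2(X_k)\le1$ and $\inf_k\alpha(X_k)>0$. Since $\alpha_n\to0$, we may shorten them so that they are finite and $\alpha(X_k)\le1$. By (3.8), equation (3.9) holds with $p_n=e_0$, $c_n=-g_n\lambda_nw$ and $\|\xi_n\|\le\lambda_n^2$. Since $\chi_n=1$, (3.10) shows that $x_n\not\to0$, whatever $x_1$ is.

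*Step 7 (failure when (C6) fails).* Choose $c>0$ with $\theta(R)>2c$ for all $R$. If $\sum\lambda_n^2<\infty$, then (C7) fails and Step 6 applies. So assume that $\sum\lambda_n^2=\infty$.

For $k\ge1$, let $H_k$ have orthonormal basis $e_k,h_k$. Put

$$\omega_k=4^{-k},\qquad w_k=\omega_ke_k,\qquad Se_0=e_0,\qquad S|_{H_k}=(1-2^{-k})I.$$

Define $Y_kh_k=\omega_ke_k$, $Y_ke_k=-\omega_kh_k$ and $Z_k=Y_k-A_k$. Direct computation gives

$$\pi_k(s):=e^{sZ_k}h_k=\frac{h_k+e_0}2+\cos(\sqrt2\,\omega_ks)\frac{h_k-e_0}2+\sin(\sqrt2\,\omega_ks)\frac{e_k}{\sqrt2}.$$

This curve has period $\tau=\sqrt2\,\pi/\omega_k$, and

$$\langle e_0,\pi_k(s)\rangle\ge0,\qquad\langle e_0,\pi_k(s)\rangle+\langle e_0,\pi_k(s+\tau/2)\rangle=1.\tag{3.12}$$

Fix $k$ and put $R=(\tau+1)/g$. There are arbitrarily late windows $X_k$ for which some $R$-thick set $E$ has $\lambda^2(E)\le1$ and $\alpha(E\cap X_k)\ge2c$. We choose these windows successively, with $1\notin X_1$ and with gaps between them, and as late as required below.

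Define a clock by $s_{n+1}=s_n+g_n\lambda_n$, starting at a fixed large index from either $0$ or $\tau/2$. Its *cells* are the intervals $\Gamma=\{n:j\tau\le s_n<(j+1)\tau\}$. Every late cell satisfies $1\le\lambda(\Gamma)\le R$. Call a cell, and each of its indices, *active* if the cell meets $E\cap X_k$.

We first bound the total of $\lambda_n^2$ over active indices. For a piece $\Delta$ of $E$ meeting $X_k$, let $\Delta^+$ be the union of the cells that meet $\Delta$. Then $\lambda(\Delta^+)\le3\lambda(\Delta)$. Comparing the largest step on $\Delta^+$ with the smallest on $\Delta$ gives

$$\lambda^2(\Delta^+)\le3\lambda^2(\Delta)+3(2R+1)\sum_{n\in\Delta^+}|\lambda_{n+1}-\lambda_n|.$$

A cell meets at most three pieces. Let $V$ be the variation of $\{\lambda_n\}$ on the tail that begins one index before all the sets $\Delta^+$. We take $X_k$ so late that $9(2R+1)V\le1$ for both clocks. Then

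$$\sum_{n\text{ active}}\lambda_n^2\le4.\tag{3.13}$$

Call $n$ a *switch* if exactly one of $n-1,n$ is active. Each active cell $\Gamma$ has at most two adjacent switches, and $\min_\Gamma\lambda_n\le\lambda^2(\Gamma)$. Hence

$$\sum_{n\text{ a switch}}\max\{\lambda_{n-1},\lambda_n\}\le8+4V\le9.\tag{3.14}$$

By (3.12), we can choose the clock so that

$$\sum_{n\in E\cap X_k}\alpha_n\langle e_0,\pi_k(s_{n+1})\rangle\ge c.\tag{3.15}$$

For $n\in X_k$, let $\mu_n=\lambda_n$ if $n$ is active and $\mu_n=0$ otherwise. Put $S_n=(I-\mu_nY_k)^{-1}$ on $H_k$ and $S_n=S$ on $H_k^\perp$. Outside the chosen windows, put $S_n=S$. These mappings are firmly nonexpansive, and $\bigcap F(S_n)=F(S)=\mathbb Re_0$.

By (3.14), the variation of $S_n$ in operator norm inside $X_k$ is at most $10\omega_k$. Entering and leaving $X_k$ add at most $2(2^{-k}+\omega_k)$. These bounds are summable in $k$, so (1.2) holds with limit $S$.

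For $n\in X_k$, put $p_{n+1}=\pi_k(s_{n+1})$ if $n$ is active and $p_{n+1}=h_k$ otherwise. For $n=\min X_k$, put $p_n=\pi_k(s_n)$ or $h_k$ according to whether $n$ is active. We verify (3.9) in three cases.

If $n$ is inactive and not a switch, it holds with $c_n=\xi_n=0$, because $Ah_k=0$.

If $n$ is active and not a switch, use (3.11) and

$$w-w_k=(I-S_n^*)\sum_{j\ne k}2^{-j}e_j,$$

where the sum is over $j\ge1$. This gives $\|c_n\|\le\lambda_n$ and $\|\xi_n\|=O(\lambda_n^2)$.

At a switch, $s_n$ is within $\lambda_{n-1}$ of a multiple of $\tau$. Thus $\|\pi_k(s_n)-h_k\|\le\lambda_{n-1}$, and at most this amount is added to $\|\xi_n\|$.

By (3.13) and (3.14), the sums $\sum_{n\in X_k}(\|c_n\|^2+\|\xi_n\|)$ are bounded in $k$. All $\chi_n$ are nonnegative, so (3.15) gives $\sum_{n\in X_k}\alpha_n\chi_n\ge c$. By (3.10), $x_n\not\to0=q$. □

In finite dimensions, single intervals replace thick sets.

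**Theorem 3.2.** *Assume (C1)–(C5). Then $x_n\to q$ for all admissible data with $\dim H<\infty$ if and only if (C7) holds.*

*Proof.* Necessity is Step 6. Assume (C7), which implies $\sum\lambda_n^2=\infty$.

Fix $K\ge1$. For large $n$, let $I$ be the shortest interval ending at $n$ with $\lambda^2(I)\ge K$. Then $\min I\to\infty$ and $\lambda^2(I)\le K+1$. Cutting $I$ into boundedly many intervals and using (C7), we get $\alpha(I)\to0$. By (3.3), some $m\in I$ satisfies $d_m^2\le(M/K)\lambda_m^2$.

Letting $K$ grow sufficiently slowly with $n$, we obtain $m(n)\le n$ such that

$$m(n)\to\infty,\qquad d_{m(n)}/\lambda_{m(n)}\to0,\qquad\alpha([m(n),n])\to0.$$

Step 2 and compactness give $\operatorname{dist}(x_{m(n)},\Omega)\to0$. By (3.1),

$$\operatorname{dist}(x_{n+1},\Omega)\le\operatorname{dist}(x_{m(n)},\Omega)+M\alpha([m(n),n])\to0.$$

Hence $\limsup b_n\le0$, and Lemma 2.3 applies to (3.2). □

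The dependence on dimension persists when the family consists of one mapping, as in the scheme of [5].

**Theorem 3.3.** *There are parameters satisfying (C1)–(C5) and (C7), with $\{\lambda_n\}$ nonincreasing, and admissible data in $\ell^2$, with $S_n\equiv S$ linear, such that $x_n\not\to q$ for every starting point.*

*Proof.* Take $r_n=1$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$, so that $g_n=1/2$. We use the setting of Step 5. We construct, by induction, consecutive intervals $X_k$ covering $\mathbb N$, finite-dimensional spaces $H_k$, vectors $w_k$, and restrictions $S|_{H_k}$ of norm less than one. We put $Se_0=e_0$.

At stage $k$, let $\bar c=\sum_{j<k}(I-S^*|_{H_j})^{-1}w_j$, and choose $N\ge1$ with $2N+1\ge k^2(1+\|\bar c\|^2)$. Identify $\mathbb Re_0\oplus H_k$ with the real trigonometric polynomials of degree at most $N$, under the normalized $L^2$ inner product, in such a way that

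$$e_0=(2N+1)^{-1/2}\sum_{|j|\le N}e^{ijt}.$$

Let $Z=a\,d/dt$, $w_k=-Ze_0$ and $Y=Z+A_k$. Then $0\ne w_k\in H_k$, $Y$ is skew, and $Ye_0=0$. Choose $a>0$ so small that

$$\|Y\|,\ \|w_k\|\le\omega_k:=\frac{2^{-k}}{1+|X_1|+\dots+|X_{k-1}|}.$$

For an integer $Q\ge2N+1$, put $\lambda=4\pi/(aQ)$. Take $Q$ so large that $Q\lambda^2\le1$ and $\lambda$ is smaller than $1/(k+1)$ and than all earlier steps. Put $K=\lceil k/(Q\lambda^2)\rceil\ge k$.

Let $X_k$ consist of $K$ periods of $Q$ indices each, and set $\lambda_n=\lambda$ on $X_k$. Set $\alpha_n=1/K$ at the last index of each period and $\alpha_n=0$ elsewhere. Finally, put

$$S|_{H_k}=(1-|X_k|^{-1})(I-\lambda Y)^{-1}.$$

Then $\alpha(X_k)=1$ and $\lambda^2(X_k)\le k+1$, and (C1)–(C5) hold. On a period of stage $k$, the sum of the $\alpha_n$ is at most $1/k$ times the sum of the $\lambda_n^2$. An interval $I\subset\bigcup_{j\ge k}X_j$ with $\lambda^2(I)\le1$ therefore has $\alpha(I)\le2/k$, allowing for an incomplete first period. Thus (C7) holds.

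At stage $k$, use $p_n=e^{(n-\min X_k)\lambda Z/2}e_0$. We have $\chi_n=1$ at the end of each period, so $\sum_{n\in X_k}\alpha_n\chi_n=1$. Since $Q\ge2N+1$, orthogonality of the discrete exponentials shows that the mean of $\chi_n^2$ over a period is $1/(2N+1)$.

Apply (3.11), absorbing the terms $w_j$ with $j<k$ into $c_n=-\frac12\lambda\chi_n\bar c$. Then

$$\sum_{n\in X_k}\|c_n\|^2\le\frac{(k+1)\|\bar c\|^2}{2N+1}\le2.$$

There are three contributions to $\sum_{n\in X_k}\|\xi_n\|$. The terms $w_j$ with $j>k$ contribute at most $|X_k|\sum_{j>k}\omega_j\le1$. The factor $1-|X_k|^{-1}$ contributes $O(1)$. The remainder in (3.11) contributes

$$O\bigl((k+1)(\omega_k+(2N+1)^{-1/2})\bigr)=O(1).$$

So (3.10) shows that $x_n\not\to0$. □

For regular parameters, we recover for (1.1) the threshold found in [9] for resolvents.

**Corollary 3.4.** *Assume (C1)–(C5), and suppose that $\alpha_n/\lambda_n^2\to\rho\in[0,\infty]$. Then $x_n\to q$ for all admissible data if and only if $\rho=0$.*

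*Proof.* If $\rho>0$, then (C7) fails. If $\rho=0$, then (3.3) and (3.5) give $\lambda^2(\{k\in W_n:b_k>\eta\})\le M\delta^{-2}$. The $\alpha$-sum of this set therefore tends to zero, and Lemma 2.3 applies. □

**Example 3.5.** Let $\lambda_n=(n+1)^{-1/3}$. Let $\alpha_n=\lambda_n$ when $n$ is a cube, and $\alpha_n=0$ otherwise. Then (C2) holds. The ratio $\alpha_n/\lambda_n^2$ tends to infinity along the indices with $\alpha_n>0$, so (1.3) fails.

For fixed $R$, however, a late piece $\Delta$ contains at most one cube, and the ratio of any two steps on $\Delta$ tends to one. Thus $\lambda^2(\Delta)\ge(1-o(1))R\,\alpha(\Delta)$, which gives $\theta(R)\le1/R$. Under (C1), (C3) and (C5), Theorem 3.1 yields convergence for all admissible data, although not even $\alpha_n/\lambda_n$ tends to zero.

**Remark 3.6.** Two questions in infinite dimensions are not settled here. One is the exact condition for steps of unbounded variation. The other is the exact condition when only constant families $S_n\equiv S$ are allowed. For that subclass, with steps of bounded variation, (C6) is sufficient, while (C7) is necessary but not sufficient.

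## 4. Applications

We now turn to zeros of monotone operators, with no continuity assumption. Let $B$ be maximal monotone with domain in $C$, let $J_\lambda$ be its resolvent, and let $f:C\to C$ be a contraction. Consider

$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nJ_{\lambda_n}x_n.\tag{4.1}$$

We assume that the $S_n:C\to C$ satisfy (1.2) and are averaged with a common constant. This means that $S_n=(1-\tau)I+\tau S_n'$ for some $\tau\in(0,1)$ and nonexpansive $S_n':C\to H$. We also assume that $\Omega=F(S)\cap B^{-1}0$ is nonempty, and again let $q=P_\Omega f(q)$.

**Theorem 4.1.** *Let $\alpha_n\in[0,1]$ and $\lambda_n\in(0,1)$ satisfy (C2) and (C4).*

(i) *If $\sum|\lambda_{n+1}-\lambda_n|<\infty$, then (4.1) converges strongly to $q$ for all such data if and only if (C6) holds.*

(ii) *It converges to $q$ for all such data with $\dim H<\infty$ if and only if (C7) holds.*

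*Proof.* In Section 3, take $\phi=0$, $r_n=g_n=1$, $u_n=x_n$ and $t_n=J_{\lambda_n}x_n$. Then (2.1) holds with $\zeta_n=0$. Averagedness and Lemma 2.1(i) give, for $p\in\Omega$,

$$\|S_nt_n-p\|^2\le\|x_n-p\|^2-\|x_n-t_n\|^2-\frac{1-\tau}\tau\|t_n-S_nt_n\|^2.$$

Since $d_n\le2\|x_n-t_n\|+\|t_n-S_nt_n\|$, inequality (3.1) follows. In the proofs that $x_n\to q$, the extragradient step was used only to obtain (2.1) and (3.1), and the bound $g_n\le1-g$ only to obtain (3.1). Both sufficiency proofs therefore apply.

For necessity, let $B$ be the skew operator $A$ of Step 5. Now

$$G_n=(I+\lambda_nA)^{-1}=I-\lambda_nA+\lambda_n^2A^2(I+\lambda_nA)^{-1},$$

which satisfies (3.8). Steps 5–7 apply with $g=1$. The mappings constructed there are firmly nonexpansive, hence averaged with constant $1/2$. □

Taking $J_\lambda=T_\lambda$ turns (4.1) into the equilibrium scheme of [6, 9] with a vanishing parameter and a countable family. Condition (1.3) implies (C6), since it gives $\alpha(E\cap W_n)\le\varepsilon\lambda^2(E)+o(1)$ uniformly in $E$. Example 3.5 shows that the converse is false. Thus, for averaged mappings and vanishing parameters of bounded variation, Theorem 4.1 strictly improves the sufficient condition of [9]. That paper also covers strongly quasi-nonexpansive mappings and parameters of unbounded variation.

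**Corollary 4.2.** *Let $B$ and $B'$ be maximal monotone operators on $H$ with $\Omega=B^{-1}0\cap(B')^{-1}0\ne\varnothing$, and let $f:H\to H$ be a contraction. Assume (C2), (C4), (C5), (C6) and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Then, for every $x_1\in H$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(I+r_nB')^{-1}(I+\lambda_nB)^{-1}x_n$$

*converges strongly to $q=P_\Omega f(q)$.*

*Proof.* The mappings $S_n=(I+r_nB')^{-1}$ are firmly nonexpansive. By Lemma 2.1,

$$\|S_{n+1}z-S_nz\|\le\frac{|r_{n+1}-r_n|}{r_n}\|z-q\|.$$

Their limit is the resolvent of $B'$ with parameter $\lim r_n>0$, whose fixed point set is $(B')^{-1}0$. So (1.2) holds, and Theorem 4.1 applies. □
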